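\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\gh}{\widehat g}
\newcommand{\rh}{\widehat\rho}
\newcommand{\ut}{\widetilde u}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf Efficiency and Breakdown of Minimum Logarithmic Norm Relative Entropy Estimators: Positive Definite Kernels and Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized likelihood of the logarithmic norm relative entropy (LNRE) has tuning parameters $\alpha,\beta$ and weights each observation by a power of a kernel density estimate. Singh, Ghosh and Hazra left its asymptotic theory in continuous models open. We study it in every dimension $d$, for radially non-increasing kernels and any non-random bandwidth with $h\to0$ and $nh^d\to\infty$. For models smooth in the parameter, we prove asymptotic normality about a non-random centre. The true density must satisfy an integrability condition and a mild local bound, but need not be continuous. At the model, a calibration moves the centre to the true parameter, and $\alpha=1$ gives full efficiency whatever the kernel. Robustness, in contrast, depends on the kernel. In elliptical models with scatter bounded below, for $\alpha=1$ and $1/2\le\beta<1$, the finite-sample breakdown point under added outliers converges to $1/(1+A^{(1-\beta)/\beta})$, where $A$ is a packing constant of the kernel. Every other $\alpha>\beta$ does strictly worse. For a continuous kernel, the limit is $1/2$ if and only if the kernel is positive definite. For the uniform kernel, the formula holds for all $0<\beta<1$ with $A=2^d\Delta_d$, where $\Delta_d$ is the optimal sphere packing density of $\R^d$.
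\end{abstract}

\section{Introduction}
A minimum divergence estimator selects the model density closest to an estimate of the true one. Beran \cite{Beran} showed that such an estimator can be fully efficient and still resist contamination. In continuous models his method requires smoothing. The density power divergence \cite{BHHJ} and its logarithmic version \cite{JHHB} avoid smoothing, at some loss of efficiency. The LNRE \cite{GB}, or logarithmic super divergence \cite{MGB}, is a two-parameter family joining the two approaches.

Extending work of Gayen and Kumar \cite{GK}, Singh, Ghosh and Hazra \cite{SGH} developed a theory of sufficiency for the generalized likelihood
\begin{equation}\label{lik}
\mathcal L^{(\alpha,\beta)}(\lambda)=\frac1{\alpha-\beta}\log\Big[\frac1n\sum_{j=1}^n\gh^{\,\beta-1}(Y_j)f_\lambda^{\alpha-\beta}(Y_j)\Big]-\log\|f_\lambda\|_\alpha ,
\end{equation}
where $\gh$ is a kernel density estimate. A maximizer is called a minimum LNRE estimator (MLNREE). The motivation for \eqref{lik} is a better balance between efficiency and robustness. For continuous models the evidence in \cite{SGH} is numerical, and the asymptotic theory is posed there as an open problem. The discrete case is treated in \cite{MGB}.

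The closest limit theorems concern minimum Hellinger distance and minimum disparity estimators \cite{Beran,TB,PB}. Kuchibhotla and Basu \cite{KB} wrote disparities as averages over the sample, as in \eqref{lik}, and such averages also appear in \cite{Joe,DP}. These works assume a smooth density and restrict the bandwidth beyond what consistency of $\gh$ requires. For nearest-neighbour sums, central limit theorems about the mean are given in \cite{PY}. On the robustness side, Tamura and Boos \cite{TB} obtained the lower bound $1/4$ for the breakdown point of their estimator. Later work mostly studies the minimum divergence \emph{functional} \cite{PB,RBGB}, in which no kernel appears. We shall see that the functional can give the wrong answer for \eqref{lik}, because outliers can be arranged at the scale of the bandwidth.

The contributions of this paper are the following.
\begin{itemize}
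\item We prove a distribution-free variance inequality and a linearization theorem for the weighted sums in \eqref{lik}. The latter needs an integrability condition and a local bound on the true density (Definition~\ref{adm}). The bandwidth need only satisfy $h\to0$ and $nh^d\to\infty$, which is exactly the condition for $L_1$-consistency of $\gh$ \cite{Dev}.
\item For models smooth in $\lambda$, we deduce asymptotic normality of the consistent root of the estimating equation about a non-random centre. At the model, a calibrated root is centred at the true value and is fully efficient for $\alpha=1$.
\item For elliptical models with scatter bounded below, $\alpha=1$ and $1/2\le\beta<1$, we find the exact limit of the breakdown point under added outliers. Among continuous kernels it equals $1/2$ precisely for the positive definite ones. For the uniform kernel, evaluating it is equivalent to solving the sphere packing problem.
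\item In the same setting, every other $\alpha>\beta$ has a strictly smaller breakdown point asymptotically. Hence, in normal and Student's $t$ models, the efficient value $\alpha=1$ also has the highest breakdown point among all $\alpha>\beta$.
\end{itemize}

Section~\ref{S2} fixes the notation. Section~\ref{S3} treats the weighted sums, and Section~\ref{S4} the asymptotic distribution of the estimators. Section~\ref{S5} introduces the packing constant, which determines the breakdown point in Section~\ref{S6}. Section~\ref{S7} concludes.

\section{Preliminaries}\label{S2}
Throughout, $\alpha,\beta>0$ and $\gamma=\alpha-\beta\ne0$. The kernel $K(x)=k(|x|)$ is a bounded probability density on $\R^d$ with $k$ non-increasing, and $K_h(x)=h^{-d}K(x/h)$. The bandwidth $h=h_n$ is non-random, with
\[
h\to0,\qquad nh^d\to\infty .
\]
For an i.i.d.\ sample $Y_1,\dots,Y_n$, put
\[
\gh(y)=\frac1n\sum_{i=1}^nK_h(y-Y_i),\qquad \gh_j=\gh(Y_j),\qquad
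S_n\varphi=\frac1n\sum_{j=1}^n\varphi(Y_j)\,\gh_j^{\,\beta-1},\qquad
v_\lambda=\Big(\frac{f_\lambda}{\|f_\lambda\|_\alpha}\Big)^{\gamma},
\]
where $\|f\|_\alpha=(\int f^\alpha)^{1/\alpha}$. Then \eqref{lik} equals $\gamma^{-1}\log S_nv_\lambda$. The generalized sufficient statistics of \cite{SGH} are ratios of sums $S_n\varphi$.

We write $|Q|$ for the volume of a set $Q$, and $p^{[s]}(y)=\sup_{|z-y|\le s}p(z)$. If $p\geq0$ is bounded, integrable and radially non-increasing, then $p^{[s]}$ is integrable and
\begin{equation}\label{reg}
\int p^{[s]}\to\int p\qquad(s\to0).
\end{equation}

\begin{definition}\label{adm}
A density $g$ is \emph{thick} if, for some $c>0$, $\int_{|z-y|\le s}g(z)\,dz\ge cs^dg(y)$ for all $y$ and all $s\le1$. Let $\mathcal G$ be a set of densities that are positive on the same set, and let $F\ge0$. Integrals involving members of $\mathcal G$ are taken over that set. The pair $(\mathcal G,F)$ is \emph{admissible} if either
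\begin{enumerate}
\item[$(a)$] $\beta\ge1$, the members of $\mathcal G$ are uniformly bounded, and $\int F^2\sup_{g\in\mathcal G}g<\infty$; or
\item[$(b)$] $\beta<1$, the members of $\mathcal G$ are thick with a common $c$, and $\int F^2\sup_{g\in\mathcal G}g^{2\beta-1}<\infty$.
\end{enumerate}
\end{definition}

\begin{remark}\label{thick}
Every bounded, radially non-increasing density $g$ is thick. Near the origin it is bounded above and below. Elsewhere, a small ball of radius $s$ about $y$ contains a ball of radius $s/2$ on which $g\ge g(y)$. Affine images of $g$ are thick as well, uniformly over compact sets of invertible maps.
\end{remark}

We use the Efron--Stein inequality in the following form \cite[Theorem~3.1]{BLM}. If $Z$ and $Z_1,\dots,Z_n$ are square-integrable functions of independent $Y_1,\dots,Y_n$, and $Z_i$ does not involve $Y_i$, then $\Var Z\le\sum_iE(Z-Z_i)^2$. We also need a version of the covering lemma of kernel regression \cite{DK}.

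\begin{lemma}\label{cover}
For any points $y_1,\dots,y_n$ and any $h>0$, let $P_{ij}=K_h(y_i-y_j)/\sum_lK_h(y_l-y_j)$. Then $\sum_iP_{ij}=1$, and $P_{ij}\le\min\{P_{jj},1/2\}$ for $i\ne j$. Moreover,
\[
\sum_{j:\,|y_j-y_i|\ge Rh}P_{ij}\le C_K(R),
\]
where $C_K$ depends only on $K$, $C_K(0)<\infty$, and $C_K(R)\to0$ as $R\to\infty$.
\end{lemma}
\begin{proof}
The first assertions follow from the definition and $K\le K(0)$. For the last, assume $h=1$ and $y_i=0$. Choose $a>0$ with $k(a)>0$ and tile $\R^d$ by cubes of diameter $a$. If a cube $Q$ contains $n_Q$ points, each has denominator at least $n_Qk(a)$. Together they contribute at most $\sup_QK/k(a)\le\int_QK^{[a]}/(|Q|k(a))$. Now sum over the cubes that meet $\{|x|\ge R\}$.
\end{proof}

\section{Limit theory for the weighted sums}\label{S3}
We allow the sampling density to depend on $n$. In the asymptotic statements of this section, $(\mathcal G,F)$ is admissible, the sample has density $g_n\in\mathcal G$, and $g_n\to g\in\mathcal G$ almost everywhere, hence in $L_1$. We write $E_y$ for expectation given $Y_1=y$.

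\begin{lemma}\label{mom}
\begin{enumerate}
\item[$(i)$] Let $s>0$ and let $n$ be large. For uniformly bounded sampling densities, $E_y\gh_1^{\,s}\le C$. For uniformly thick ones, $E_y\gh_1^{\,-s}\le Cg_n(y)^{-s}$. Here $C$ does not depend on $n$ or $y$.
\item[$(ii)$] We have $\gh_1-g(Y_1)\to0$ in probability, and
$E\big[F^2(Y_1)\{\gh_1^{\,\beta-1}-g_n^{\beta-1}(Y_1)\}^2\big]\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $Y_1=y$, $\gh_1$ is a sum of independent terms in $[0,K(0)/(nh^d)]$. Its mean is $K(0)/(nh^d)+(1-1/n)(K_h*g_n)(y)$, and its variance is at most $K(0)(K_h*g_n)(y)/(nh^d)$. The first bound in $(i)$ follows from Rosenthal's inequality.

For the second, take $a>0$ with $k(a)>0$. Then $\gh_1\ge k(a)(1+N)/(nh^d)$, where $N$ is binomial with parameters $n-1$ and $\pi\ge c(ah)^dg_n(y)$. For integer $s$,
\[
E(1+N)^{-s}\le s!\,E\frac1{(N+1)\cdots(N+s)}\le\frac{s!}{(n\pi)^s}.
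\]
Jensen's inequality covers the other values of $s$.

Since $K_h*g_n\to g$ in $L_1$, every subsequence has a further subsequence along which $\gh_1\to g(y)$ in conditional probability for almost every $y$. This gives the first claim in $(ii)$. Along such a subsequence, $(i)$ with $s=4|\beta-1|$ shows that $E_y\{\gh_1^{\,\beta-1}-g_n^{\beta-1}(y)\}^2\to0$ almost everywhere on the support (the case $\beta=1$ being trivial). After multiplication by $F^2g_n$, this function is at most $CF^2g_n^{\min\{1,2\beta-1\}}$. Dominated convergence completes the proof.
\end{proof}

\begin{theorem}\label{lin}
\begin{enumerate}
\item[$(i)$] There is $C=C(K,\beta)$ such that, for every sampling distribution, every $n$, every $h>0$ and every measurable $\varphi$,
\[
n\Var(S_n\varphi)\le C\,E\big[\varphi^2(Y_1)\,\gh_1^{\,2\beta-2}\big].
\]
\item[$(ii)$] Let $|\varphi_n|\le F$ and $\varphi_n\to\varphi$ pointwise, and put $\chi_n=\varphi_ng_n^{\beta-1}$. Then
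\[
\sqrt n\,(S_n\varphi_n-ES_n\varphi_n)-\frac\beta{\sqrt n}\sum_{j=1}^n\{\chi_n(Y_j)-E\chi_n(Y_j)\}\to0\quad\text{in }L_2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P_{ij}$ be as in Lemma~\ref{cover}, computed from the sample, and put $a_j=\varphi(Y_j)\gh_j^{\,\beta-1}$. Deleting $Y_i$, while keeping $h$ and the factor $1/n$ fixed, changes $\gh_j$ to $\gh_j(1-P_{ij})$. The resulting decrease in $nS_n\varphi$ is therefore
\[
a_i+(Ta)_i,\qquad\text{where }T_{ij}=1-(1-P_{ij})^{\beta-1}\ (i\ne j),\quad T_{ii}=0 .
\]
Off the diagonal $P_{ij}\le1/2$, so $T_{ij}=(\beta-1)P_{ij}+O(P_{ij}^2)$. By Lemma~\ref{cover}, the absolute row and column sums of $T$ are bounded in terms of $K$ and $\beta$. By Schur's test, so is its Euclidean operator norm. The Efron--Stein inequality now gives $(i)$.

For $(ii)$, define $a$ using $\varphi_n$, and identify a function with its vector of values at the sample. By the Efron--Stein inequality it suffices to prove
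\[
n^{-1}E|a+Ta-\beta\chi_n|^2\to0 .
\]
Lemma~\ref{mom} gives $n^{-1}E|a-\chi_n|^2\to0$. Also, $\chi_n\sqrt{g_n}\to\varphi g^{\beta-1/2}$ and $\sqrt{g_n}\to\sqrt g$ in $L_2(\R^d)$. Hence $\limsup_n\int(\chi_n-\chi)^2g_n$ can be made arbitrarily small by a continuous, compactly supported $\chi$. As $T$ is bounded, it remains to show that $n^{-1}E|T\chi-(\beta-1)\chi|^2\to0$ for such $\chi$. The entries of this vector are uniformly bounded, so we need only control their first moments.

Put $r_i=\sum_jP_{ij}$. Choose an index $J$ uniformly, and then an index $I$ with probabilities $P_{iJ}$. The expansion of $T_{ij}$ and the inequality $\sum_iP_{ij}^2\le P_{jj}$ give
\begin{equation}\label{three}
\frac1n\sum_iE\big|(T\chi)_i-(\beta-1)\chi(Y_i)\big|\le C\big\{E|\chi(Y_I)-\chi(Y_J)|+EP_{11}+E|r_1-1|\big\}.
\end{equation}
By Lemma~\ref{cover}, $\Pr(|Y_I-Y_J|\ge\delta)\le C_K(\delta/h)\to0$, so the first term vanishes in the limit. So does the second, because $P_{11}=K(0)/(nh^d\gh_1)$ is at most $1$ and tends to $0$ in probability.

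For the third term, note that, given the sample, $\Pr(I=i)=r_i/n\le C_K(0)/n$. Thus $\gh_I-g(Y_I)$ and $\gh_J-g(Y_J)$ both tend to $0$ in probability. By Lusin's theorem, $g$ agrees with a uniformly continuous function outside a set of arbitrarily small probability, so $g(Y_I)-g(Y_J)\to0$ in probability. Since $g(Y_J)$ is bounded away from $0$ in probability, $\gh_J/\gh_I\to1$. Finally, $Er_1=1$ and $1-r_i=\sum_jP_{ji}(1-\gh_i/\gh_j)$. Therefore
\[
E|r_1-1|=2E(1-r_1)_+\le2E(1-\gh_J/\gh_I)_+\to0 ,
\]
and the right side of \eqref{three} tends to $0$.
\end{proof}

\section{Asymptotic distribution of the estimators}\label{S4}
Let $\lambda_0$ be an interior point of the parameter space $\Lambda$. In this section we assume the following on a closed ball $\mathcal N$ about $\lambda_0$. The densities $f_\lambda$ are positive on a common set, which carries the data, and are twice continuously differentiable in $\lambda$. The integral $\int f_\lambda^\alpha$ is finite and twice continuously differentiable under the integral sign. With
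\[
u_\lambda=\nabla\log f_\lambda,\qquad \ut_\lambda=u_\lambda-\frac{\int f_\lambda^\alpha u_\lambda}{\int f_\lambda^\alpha},\qquad \psi_\lambda=\gamma^{-1}\nabla v_\lambda=v_\lambda\ut_\lambda ,
\]
we have $|\psi_\lambda|+|\nabla\psi_\lambda|\le F$. The estimating equation of \eqref{lik} is $S_n\psi_\lambda=0$. A subscript $0$ stands for $\lambda_0$.

\begin{theorem}\label{an}
Let the true density be $g$, with $(\{g\},F)$ admissible. Suppose that $\int\psi_0g^\beta=0$ and that $D=-\int\nabla\psi_0\,g^\beta$ is nonsingular. In a small ball about $\lambda_0$, the equation $ES_n\psi_\lambda=0$ eventually has a unique root $\lambda_n$. With probability tending to $1$, the equation $S_n\psi_\lambda=0$ has a unique root $\widehat\lambda_n$ in that ball. Both roots converge to $\lambda_0$, and
\[
\sqrt n\,(\widehat\lambda_n-\lambda_n)=\frac{\beta D^{-1}}{\sqrt n}\sum_{j=1}^n\psi_0(Y_j)g^{\beta-1}(Y_j)+o_P(1)
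\ \Rightarrow\ N\Big(0,\ \beta^2D^{-1}\Big(\int\psi_0\psi_0^Tg^{2\beta-1}\Big)D^{-1}\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{mom}$(ii)$, replacing $\gh$ by $g$ changes $S_n\varphi$ by $o(1)$ in $L_1$, uniformly over $|\varphi|\le F$. The ordinary uniform law of large numbers then shows that $S_n\nabla\psi_\lambda$ converges to $\int\nabla\psi_\lambda\,g^\beta$ uniformly on $\mathcal N$, in probability. Likewise $S_n\psi_0\to0$. The same limits hold for the expectations.

Let $\Psi_n(\lambda)$ denote either $S_n\psi_\lambda$ or its expectation. Then $\lambda\mapsto\lambda+D^{-1}\Psi_n(\lambda)$ is a $\frac12$-contraction of a small fixed ball, with probability tending to $1$. This gives existence, uniqueness and convergence of the roots. Integrating the derivative between them yields
\[
\sqrt n\,(\widehat\lambda_n-\lambda_n)=(D+o_P(1))^{-1}\sqrt n\,S_n\psi_{\lambda_n}.
\]
Since $ES_n\psi_{\lambda_n}=0$, Theorem~\ref{lin}$(ii)$ applies to each coordinate of $\psi_{\lambda_n}$. The result follows because $\psi_{\lambda_n}g^{\beta-1}\to\psi_0g^{\beta-1}$ in $L_2(g)$.
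\end{proof}

We make no claim that $\lambda_n-\lambda_0=o(n^{-1/2})$. At the model, however, the bias of the estimating function is a known function of the parameter. It can be subtracted, as in indirect inference \cite{GMR}. Let $E_\lambda$ denote expectation for a sample from $f_\lambda$, and consider the \emph{calibrated equation}
\begin{equation}\label{cal}
S_n\psi_\lambda=b_n(\lambda),\qquad b_n(\lambda)=E_\lambda S_n\psi_\lambda .
\end{equation}

\begin{theorem}\label{eff}
Let $g=f_0$ and let $(\{f_\lambda:\lambda\in\mathcal N\},F)$ be admissible. Suppose that $\lambda\mapsto\sqrt{f_\lambda}$ is continuously differentiable in $L_2$, and that $J_\alpha=\int f_0^\alpha\ut_0\ut_0^T$ is nonsingular. With probability tending to $1$, \eqref{cal} has a unique root $\widetilde\lambda_n$ in a small ball about $\lambda_0$. Both $\sqrt n(\widehat\lambda_n-\lambda_n)$ and $\sqrt n(\widetilde\lambda_n-\lambda_0)$ equal
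\[
\frac{J_\alpha^{-1}}{\sqrt n}\sum_{j=1}^nf_0^{\alpha-1}(Y_j)\,\ut_0(Y_j)+o_P(1).
\]
The limit law does not depend on $\beta$, the kernel or the bandwidth. For $\alpha=1$, its covariance is the inverse of the Fisher information.
\end{theorem}
\begin{proof}
Write $c=\|f_0\|_\alpha^{-\gamma}$. Differentiating $\int f_\lambda^\alpha\ut_\lambda=0$ gives $\int f_0^\alpha\nabla\ut_0=-\alpha J_\alpha$. Since $\nabla\psi_\lambda=v_\lambda(\gamma\ut_\lambda\ut_\lambda^T+\nabla\ut_\lambda)$, we obtain $D=c\beta J_\alpha$. Theorem~\ref{an} now gives the claim for $\widehat\lambda_n$.

By Lemma~\ref{mom}$(i)$, $E_\lambda(S_nF)^2$ is bounded on $\mathcal N$. Together with the $L_2$-differentiability of $\sqrt{f_\lambda}$, this justifies the formula
\[
\nabla b_n(\lambda)=E_\lambda S_n\nabla\psi_\lambda+\Cov_\lambda\Big(\sqrt n\,S_n\psi_\lambda,\ \frac1{\sqrt n}\sum_ju_\lambda(Y_j)\Big).
\]
Take any sequence $\theta_n\to\lambda_0$, and apply Lemma~\ref{mom}$(ii)$ and Theorem~\ref{lin}$(ii)$ with $g_n=f_{\theta_n}$. The functions $\psi_\lambda f_\lambda^{\beta-1/2}$, $\nabla\psi_\lambda\,f_\lambda^{\beta-1/2}$ and $u_\lambda\sqrt{f_\lambda}$ are $L_2$-continuous in $\lambda$, so
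\[
\nabla b_n(\theta_n)\to-D+\beta\int\psi_0u_0^Tf_0^\beta=-D+c\beta J_\alpha=0 .
\]
Thus the derivative of $\Psi_n(\lambda)=S_n\psi_\lambda-b_n(\lambda)$ tends to $-D$ as $n\to\infty$ and $\lambda\to\lambda_0$ jointly. Moreover, $\Psi_n(\lambda_0)=S_n\psi_0-ES_n\psi_0$. The proof of Theorem~\ref{an} now applies with $\lambda_0$ in place of $\lambda_n$. For $\alpha=1$ we have $\ut_0=u_0$, and $J_1$ is the Fisher information.
\end{proof}

\begin{example}\label{ex}
Consider the $d$-variate Student's $t$ family with known degrees of freedom $\nu\in(0,\infty]$ and $\lambda=(\mu,\Sigma)$. The value $\nu=\infty$ gives the normal family. For $\nu<\infty$, the functions $u_\lambda$, $\nabla u_\lambda$ and $(f_\lambda/f_0)^{\pm1}$ are bounded uniformly on $\mathcal N$. For $\nu=\infty$, they are at most $Ce^{\delta|y|^2}$, where $\delta$ is small if $\mathcal N$ is small. By Remark~\ref{thick}, Theorem~\ref{eff} therefore applies whenever
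\[
2\alpha-\max\{1,2\beta-1\}>\frac d{\nu+d}.
\]
This always holds for $\alpha=1$ and $\beta<1$. For the closed-form estimators of \cite{SGH}, where $d=1$ and $\alpha=\beta-2/(\nu+1)$, it means $\nu>4$ and $\beta>(\nu+6)/(2\nu+2)$. By reflection about $\mu_0$ and uniqueness, the location component of $\lambda_n$ is $\mu_0$. So the location estimator needs no calibration.
\end{example}

\section{The packing constant of a kernel}\label{S5}
For $\beta<1$, observations receive large weights where $\gh$ is small. To understand the worst contamination, we must know how small a configuration can make the density estimate \emph{at its own points}.

\begin{definition}
The energy of a finite measure $\pi$ is $\mathcal E(\pi)=\iint K(x-y)\,d\pi(x)\,d\pi(y)$. Let $e(L)$ be the infimum of $\mathcal E(\pi)$ over finitely supported probability measures on $[0,L)^d$. The \emph{packing constant} of $K$ is
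\[
A=A(K)=\inf_{L>0}A_L,\qquad A_L=\frac1{L^de(L)} .
\]
\end{definition}

If $\pi$ gives masses $\pi_1,\dots,\pi_s$ to $s$ disjoint cubes of side $L$ that cover its support, then $\mathcal E(\pi)\ge e(L)\sum\pi_i^2\ge e(L)/s$. Hence $e(L')\ge e(L)/\lceil L'/L\rceil^d$. As $e(L)>0$ for small $L$, every $A_L$ is finite, and $A=\lim_{L\to\infty}A_L$.

The next lemma rests on an inequality that is a special case of the maximum diversity theorem of Leinster and Meckes \cite{LM}. We include its short proof.

\begin{lemma}\label{div}
For any finite family $X$ of points, repetitions allowed, any $p\ge0$ and any $L,h>0$,
\[
\sum_{x\in X}\frac{p(x)}{\sum_{x'\in X}K_h(x-x')}\le A_L\int p^{[Lh\sqrt d]} .
\]
\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes of side $Lh$. For the points $x_1,\dots,x_m$ in an occupied cube $Q$, put $c_j=1/\sum_{i\le m}K_h(x_i-x_j)$ and $s=\sum_jc_j$. Using the probability weights $c_j/s$, and then $2c_ic_j\le c_i^2+c_j^2$, we get
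\[
s^2h^{-d}e(L)\le\sum_{i,j}K_h(x_i-x_j)c_ic_j\le\sum_{i,j}K_h(x_i-x_j)c_j^2=s .
\]
Thus $s\le A_L|Q|$. The points of $Q$ contribute at most $A_L|Q|\sup_Qp\le A_L\int_Qp^{[Lh\sqrt d]}$.
\end{proof}

Let $\omega_d$ be the volume of the unit ball, and let $\Delta_d$ be the optimal density of a packing of $\R^d$ by equal balls. The Fourier argument below is familiar from the theory of Kac potentials \cite{GP}. Part $(ii)$ uses the argument of Motzkin and Straus \cite{MS}, and the positive definite minorant in $(iii)$ is in the spirit of Cohn and Elkies \cite{CE}.

\begin{theorem}\label{pack}
\begin{enumerate}
\item[$(i)$] Always $A\ge1$. If $K$ is continuous, then $A=1$ if and only if $K$ is positive definite, that is, $\widehat K(\zeta)=\int\cos(\zeta^Tx)K(x)\,dx\ge0$ for all $\zeta$.
\item[$(ii)$] For the uniform kernel $K(x)=\omega_d^{-1}\mathbf 1(|x|<1)$, $A=2^d\Delta_d$.
\item[$(iii)$] For the Epanechnikov kernel $K(x)=\frac34(1-x^2)_+$ on $\R$, $A=4/3$.
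\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ The empirical measure of $m$ independent draws from $\pi$ has expected energy $K(0)/m+(1-1/m)\mathcal E(\pi)$. So $e(L)\le\mathcal E(\pi)$ for every probability measure $\pi$ on the cube. The uniform distribution gives $A_L\ge1$. If $\widehat K(\zeta)<0$, let $\pi$ have density proportional to $1+\cos(\zeta^Tx)$. Convolving this function with $K$ gives $1+\widehat K(\zeta)\cos(\zeta^Tx)$, and boundary effects vanish as $L\to\infty$. Hence $L^d\mathcal E(\pi)\to1+\widehat K(\zeta)/2<1$, and $A>1$.

Conversely, let $K$ be continuous and positive definite. Apply the Cauchy--Schwarz inequality for the energy form to $\pi$ and Lebesgue measure on $[-R,L+R]^d$. This gives
\[
\Big(\int_{|x|\le R}K\Big)^2\le\mathcal E(\pi)\,(L+2R)^d .
\]
Letting $L\to\infty$ and then $R\to\infty$ shows that $A\le1$.

$(ii)$ Let $N_L$ be the largest number of points in the cube with mutual distances at least $1$. If two atoms of $\pi$ are closer than $1$, the energy is an affine function of the mass moved from one to the other. One of them can thus be emptied without raising the energy. Once no such pair remains, $\mathcal E(\pi)=\omega_d^{-1}\sum\pi_i^2\ge1/(\omega_dN_L)$, and this value is attained. So $A_L=\omega_dN_L/L^d$. Since $N_L\omega_d2^{-d}/L^d\to\Delta_d$, the claim follows.

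$(iii)$ Equal masses at the integers give $A\ge4/3$. In the other direction, $K(x)\ge\frac34(1-|x|)_+$, and the triangular kernel is positive definite. So $(i)$ gives $A\le4/3$.
\end{proof}

\section{Breakdown point of the MLNREE}\label{S6}
In this section $0<\beta<1$ and $\alpha>\beta$. The model is elliptical:
\[
f_\lambda(y)=(\det\Sigma)^{-1/2}f\big(\Sigma^{-1/2}(y-\mu)\big),\qquad\lambda=(\mu,\Sigma)\in\Lambda=\R^d\times\mathcal S .
\]
Here $f$ is a continuous, radially non-increasing density with $\int f^\alpha<\infty$. The set $\mathcal S$ is a closed set of symmetric matrices whose eigenvalues are bounded below by a positive constant. This includes the normal family, Student's $t$, and Student's $r$ with $\nu<-1$, with known or unknown scatter. Some lower bound is needed, since $\mu=Y_1$ and $\Sigma\to0$ would make \eqref{lik} unbounded. The clean sample has density $f_0=f_{\lambda_0}$.

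Write $v_\lambda=q_\lambda^{\gamma/\alpha}$, where $q_\lambda=f_\lambda^\alpha/\int f_\lambda^\alpha$ is again an elliptical density. The eigenvalue bound and \eqref{reg} give two properties.
\begin{enumerate}
\item[(E1)] The function $v_\lambda(y)$ is bounded and jointly continuous. It tends to $0$ when one of $\lambda,y$ tends to infinity, uniformly while the other stays bounded.
\item[(E2)] If $s\ge1$, then $\int(q_\lambda^s)^{[\delta]}/\int q_\lambda^s\to1$ as $\delta\to0$, uniformly in $\lambda$.
\end{enumerate}

Now add arbitrary points $z_1,\dots,z_m$ to the sample, keeping the bandwidth $h_n$. Let $\gh$ still be computed from the clean sample, and put $\rh(y)=n^{-1}\sum_lK_h(y-z_l)$. The generalized likelihood of the enlarged sample is an increasing function of
\begin{equation}\label{U}
U(\lambda)=\frac1n\sum_xv_\lambda(x)\{\gh(x)+\rh(x)\}^{\beta-1},
\end{equation}
where $x$ runs through all $n+m$ points. By (E1), $U$ has a maximizer.

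\begin{definition}[Breakdown by addition \cite{DH}]
Let $m_n^*$ be the least $m$ for which the maximizers of $U$ form an unbounded set as $z_1,\dots,z_m$ vary. The breakdown point is $\varepsilon_n^*=m_n^*/(n+m_n^*)$.
\end{definition}

We first describe the likelihood of the clean sample. Put $M(\lambda)=\int v_\lambda f_0^\beta$ and $M_0=M(\lambda_0)$.

\begin{lemma}\label{clean}
We have $\sup_{\lambda\in\Lambda}|S_nv_\lambda-M(\lambda)|\to0$ in probability. The function $M$ is continuous, vanishes at infinity, and has its unique maximum at $\lambda_0$. In particular, the MLNREE is consistent.
\end{lemma}
\begin{proof}
Let $B$ be a closed ball. H\"older's inequality with the weights $1/(n\gh_j)$ gives
\[
S_n(v_\lambda\mathbf 1_{B^c})\le\Big(\sum_j\frac{q_\lambda(Y_j)}{n\gh_j}\Big)^{\gamma/\alpha}\Big(\frac1n\sum_{Y_j\notin B}\gh_j^{\,\alpha-1}\Big)^{\beta/\alpha}.
\]
The first sum is bounded uniformly in $\lambda$, by Lemma~\ref{div} and (E2). By Lemma~\ref{mom}$(i)$, the second has expectation at most $C\int_{B^c}f_0^{\min\{\alpha,1\}}$. Similarly, $\int_{B^c}v_\lambda f_0^\beta\le(\int_{B^c}f_0^\alpha)^{\beta/\alpha}$. So both contributions from $B^c$ are uniformly small when $B$ is large.

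Lemma~\ref{mom}$(ii)$ with $F^2=f_0^{1-\beta}\mathbf 1_B$, followed by the Cauchy--Schwarz inequality, gives
\[
E\big[\mathbf 1_B(Y_1)\,|\gh_1^{\,\beta-1}-f_0^{\beta-1}(Y_1)|\big]\to0 .
\]
By (E1), the functions $v_\lambda$ form a relatively compact subset of $C(B)$. Uniform convergence now follows from the law of large numbers. The tail bound and (E1) also show that $M$ is continuous and vanishes at infinity. Finally, $M(\lambda)\le\|f_0\|_\alpha^\beta$ by H\"older's inequality. Equality holds exactly when $q_\lambda=q_{\lambda_0}$, that is, when $\lambda=\lambda_0$.
\end{proof}

Define
\[
H=\sup_{\lambda\in\Lambda}\Big(\int v_\lambda^{1/(1-\beta)}\Big)^{1-\beta}\in(0,\infty],\qquad
\eta_*=\Big(\frac{M_0}{H\,A^{1-\beta}}\Big)^{1/\beta},\qquad
\kappa=\frac{\|f_0\|_\infty^{\alpha-1}}{\int f_0^\alpha}.
\]

\begin{theorem}\label{bd}
Under the assumptions of this section, the following hold.
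\begin{enumerate}
\item[$(i)$] For every $\eta>\eta_*$, $\Pr(m_n^*\le\eta n)\to1$.
\item[$(ii)$] If $\alpha\ge1$ and $0<\eta<\eta_1:=\min\{\eta_*,\ \beta/((1-\beta)\kappa)\}$, then $\Pr(m_n^*>\eta n)\to1$.
\end{enumerate}
In particular, $m_n^*/n\to\eta_*$ in probability whenever $\alpha\ge1$ and $(1-\beta)\kappa\eta_*\le\beta$.
\end{theorem}

\begin{proof}[Proof of $(i)$]
By the duality in H\"older's inequality, $H$ is the supremum of $\int v_\lambda\rho^\beta$ over $\lambda$ and over continuous, compactly supported densities $\rho$. Fix $\lambda$ and $\rho$ with
\begin{equation}\label{target}
A^{1-\beta}\eta^\beta\int v_\lambda\rho^\beta>M_0 .
\end{equation}
We construct outliers that follow $\rho$ on the large scale and have nearly minimal energy on the scale $h$.

Fix $\delta\in(0,1)$ and a large $L$. Choose a finitely supported probability measure $\pi$ on $[0,L)^d$ with $\mathcal E(\pi)\le(1+\delta)e(L)$, whose masses are multiples of $1/s_0$ for some integer $s_0$. Tile $\R^d$ by a grid of cubes $Q$ of side $(1+\delta)Lh$, and let $\rho_Q$ be the average of $\rho$ on $Q$. Let $m_Q$ be the largest multiple of $s_0$ not exceeding $\eta n\rho_Q|Q|$. In the lower corner subcube of $Q$ of side $Lh$, place $m_Q$ points whose empirical measure is a copy of $\pi$ scaled by $h$. This uses at most $\eta n$ points in total.

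Points in cubes whose indices differ by $j\in\mathbb Z^d\setminus\{0\}$ are at distance at least $\delta Lh|j|_\infty$. At any of our points, the other cubes therefore contribute to $\rh$ at most
\[
\eta\|\rho\|_\infty(2L)^d\sum_{j\ne0}k(\delta L|j|_\infty)\le C\delta^{-d}\int_{|x|\ge\delta L/2}K\le\delta ,
\]
provided that $L$ is large. The contribution of $Q$ itself, averaged over its points, is
\[
\frac{m_Q}{nh^d}\,\mathcal E(\pi)\le(1+\delta)^{d+1}\eta\rho_Q/A .
\]
The map $x\mapsto x^{\beta-1}$ is convex and decreasing. By Jensen's inequality within each cube,
\[
V_n:=\frac1n\sum_lv_\lambda(z_l)\,\rh(z_l)^{\beta-1}\ge\sum_Q\Big(\inf_Qv_\lambda\Big)\frac{m_Q}n\Big\{\frac{(1+\delta)^{d+1}\eta\rho_Q}A+\delta\Big\}^{\beta-1}.
\]
Rounding loses only $O(h^{-d})=o(n)$ points, so the right side converges to
\[
\int v_\lambda\,\eta\rho\,\big\{(1+\delta)^{d+1}\eta\rho/A+\delta\big\}^{\beta-1}.
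\]
As $\delta\to0$, this tends to the left side of \eqref{target}. For a small fixed $\delta$, Lemma~\ref{clean} thus gives $V_n>\sup_{\lambda'}S_nv_{\lambda'}$ with probability tending to $1$.

Fix a clean sample with this property. Translate the outliers, and the location component of $\lambda$, by a vector $\tau$ with $|\tau|\to\infty$. Then $\gh(z_l+\tau)\to0$, so $U$ at the translated parameter is at least $V_n-o(1)$. Adding points only lowers the weights of the clean observations, and the weights of the outliers stay bounded. By (E1), on any bounded parameter set $U\le\sup_{\lambda'}S_nv_{\lambda'}+o(1)$. Hence all maximizers eventually leave that set.
\end{proof}

\begin{proof}[Proof of $(ii)$]
Outliers can support a remote parameter value, or they can lower the weights of the clean observations. We bound the two effects separately.

Fix $\delta\in(0,1)$. Below, $o_\delta$ denotes a non-random quantity that tends to $0$ with $\delta$ and does not depend on $n$ or on the outliers. Choose $b>0$ so that the compact set $G=\{f_0\ge b\}$ has probability greater than $1-\delta$. Let $B$ be a ball containing all points within distance $1$ of $G$. Suppose that at most $\eta n$ points are added, of which $tn$ lie in $B$. All the events used below concern the clean sample only.

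\emph{Step 1: the value at $\lambda_0$.} By \eqref{reg}, choose $\theta>0$ with $\int K^{[\theta]}\le1+\delta$. Tile $\R^d$ by cubes $Q$ of diameter $\theta h$, and put
\[
X_Q=\frac1n\sum_j\frac{\mathbf 1(Y_j\in Q\cap G)}{f_0(Y_j)} .
\]
Call $j$ \emph{good} if $Y_j\in G$, $\gh_j\le(1+\delta)f_0(Y_j)$, and the cube containing $Y_j$ satisfies $X_Q\le(1+\delta)|Q|$.

We have $EX_Q\le|Q|$ and $\Var X_Q\le|Q|/(nb)$, and $O(h^{-d})$ cubes meet $G$. Hence $\sum_QE|X_Q-EX_Q|=O((nh^d)^{-1/2})$. A cube with $X_Q>(1+\delta)|Q|$ has $X_Q\le(1+1/\delta)(X_Q-EX_Q)$, and $Q\cap G$ contains at most $n\|f_0\|_\infty X_Q$ observations. Such cubes therefore contain $o_P(n)$ of the observations in $G$. By Lemma~\ref{mom}$(ii)$, at least $(1-2\delta)n$ indices are good, with probability tending to $1$.

For every $z\in\R^d$,
\[
\frac1n\sum_{j\text{ good}}\frac{K_h(z-Y_j)}{f_0(Y_j)}\le(1+\delta)\sum_{Q\cap G\ne\emptyset}|Q|\sup_{y\in Q}K_h(z-y)\le(1+\delta)^2 .
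\]
For $z\notin B$ and large $n$, the middle expression is at most $2\int_{|x|\ge1/(2h)}K^{[\theta]}\le\delta$. Summing over the outliers gives
\[
\frac1n\sum_{j\text{ good}}\frac{\rh(Y_j)}{f_0(Y_j)}\le t+o_\delta .
\]
On $\{f_0>0\}$, put $w=v_{\lambda_0}f_0^{\beta-1}$. Then $Ew(Y_1)=M_0$, and $0\le w\le\kappa M_0$ because $\alpha\ge1$. Keep only the good terms in \eqref{U} and use $x^{\beta-1}\ge1-(1-\beta)(x-1)$. With probability tending to $1$,
\begin{equation}\label{near}
U(\lambda_0)\ge\frac1n\sum_{j\text{ good}}w(Y_j)\Big[1-(1-\beta)\Big(\delta+\frac{\rh(Y_j)}{f_0(Y_j)}\Big)\Big]\ge M_0\{1-(1-\beta)\kappa t\}-o_\delta .
\end{equation}

\emph{Step 2: the value at remote parameters.} Put $p_\lambda=v_\lambda^{1/(1-\beta)}=q_\lambda^s$, where $s=\gamma/(\alpha(1-\beta))\ge1$. Then $H<\infty$ by (E1). Choose $L$ with $A_L\le A+\delta$. By H\"older's inequality, a subfamily $X$ of at most $un$ points contributes to \eqref{U} at most
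\[
u^\beta\Big(\sum_{x\in X}\frac{p_\lambda(x)}{\sum_{x'\in X}K_h(x-x')}\Big)^{1-\beta}.
\]
For the points in $B$, Lemma~\ref{div} with $p=\mathbf 1_B$ bounds this by $C\sup_Bv_\lambda$, with $C$ independent of $n$. By (E1), this is at most $\delta$ outside a non-random bounded set $\Lambda_1$. At most $(\eta-t+2\delta)n$ points lie outside $B$. For them we use Lemma~\ref{div} with $p=p_\lambda$, together with (E2). For large $n$ we obtain
\begin{equation}\label{far}
\sup_{\lambda\notin\Lambda_1}U(\lambda)\le(\eta-t)^\beta A^{1-\beta}H+o_\delta=M_0\Big(\frac{\eta-t}{\eta_*}\Big)^\beta+o_\delta .
\end{equation}

\emph{Step 3: comparison.} By the definition of $\eta_1$ and the inequality $x^\beta\le1-\beta+\beta x$,
\[
\Big(\frac{\eta-t}{\eta_*}\Big)^\beta\le1-\beta+\beta\,\frac{\eta-t}{\eta_1}\le1-(1-\beta)\kappa t-\beta\Big(1-\frac\eta{\eta_1}\Big).
\]
The gap $\beta(1-\eta/\eta_1)$ is positive and does not depend on $t$. For small $\delta$, \eqref{near} and \eqref{far} therefore place every maximizer in $\Lambda_1$, whatever the outliers.
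\end{proof}

\begin{corollary}\label{main}
Under the assumptions of this section, suppose that $\beta\ge1/2$ or that $K$ is the uniform kernel. Put
\[
\varepsilon(K,\beta)=\frac1{1+A(K)^{(1-\beta)/\beta}} .
\]
\begin{enumerate}
\item[$(i)$] If $\alpha=1$, then $\varepsilon_n^*\to\varepsilon(K,\beta)$ in probability. For continuous $K$, this limit is $1/2$ if and only if $K$ is positive definite. For the uniform kernel, it is $1/\{1+(2^d\Delta_d)^{(1-\beta)/\beta}\}$.
\item[$(ii)$] If $\alpha\ne1$, there is $c>0$ such that $\Pr(\varepsilon_n^*\le\varepsilon(K,\beta)-c)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $x=(1-\beta)/\beta$. For $\alpha=1$ we have $M_0=H=\kappa=1$, so $\eta_*=A^{-x}$. The last condition of Theorem~\ref{bd} then reads $x\le A^x$. It holds if $x\le1$, and also if $A\ge2$. For the uniform kernel $A\ge2$, by Minkowski's bound $\Delta_d\ge2^{1-d}$ \cite{CS}. Theorem~\ref{pack} gives the rest of $(i)$.

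H\"older's inequality gives $M_0\le H$, with equality only if $f_0^{\gamma/(1-\beta)}$ is proportional to $f_0$. Since $f_0$ is continuous, this forces $\gamma=1-\beta$, that is, $\alpha=1$. So $\eta_*<A^{-x}$ for $\alpha\ne1$, and $(ii)$ follows from Theorem~\ref{bd}$(i)$.
\end{proof}

Table~\ref{tab} lists the limits in the Hellinger case $(\alpha,\beta)=(1,1/2)$. The packing densities are taken from \cite{CS,Hales,Via,CKMRV}.

\begin{table}[ht]
\centering
\caption{Limiting breakdown point for $\alpha=1$ and $\beta=1/2$.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Kernel & $d$ & $A(K)$ & Limit\\ \hline
Gaussian & any & $1$ & $1/2$\\
Triangular & $1$ & $1$ & $1/2$\\
Epanechnikov & $1$ & $4/3$ & $3/7$\\
Uniform & $1$ & $2$ & $1/3$\\
Uniform & $2$ & $2\pi/\sqrt3$ & $0.216$\\
Uniform & $3$ & $8\pi/\sqrt{18}$ & $0.144$\\
Uniform & $8$ & $2\pi^4/3$ & $0.0152$\\
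Uniform & $24$ & $2^{24}\pi^{12}/12!$ & $3.1\times10^{-5}$\\ \hline
\end{tabular}
\end{table}

\begin{example}
Take the normal or Student's $t$ model, with $\Sigma_0$ in the interior of $\mathcal S$. Let $\alpha=1$ and $1/2\le\beta<1$. Choose a root of \eqref{cal} nearest to the MLNREE if there is one within distance $1$, and keep the MLNREE otherwise. By Lemma~\ref{clean} and Example~\ref{ex}, this estimator of $(\mu,\Sigma)$ is fully efficient for every kernel. Its breakdown point has the same limit as that of the MLNREE. With the Gaussian kernel, it therefore has full efficiency and limiting breakdown point $1/2$ in every dimension.
\end{example}

\begin{remark}
The minimum LNRE functional does not show this dependence on the kernel. Let $\alpha=1$ and $g=(1-\varepsilon)f_0+\varepsilon\rho$, where $\rho$ is any density. Then $\int g^\beta f_0^{1-\beta}\ge(1-\varepsilon)^\beta$, whereas $\int g^\beta f_\lambda^{1-\beta}\le M(\lambda)+\varepsilon^\beta$. So the functional stays bounded for every $\varepsilon<1/2$. By Theorem~\ref{bd}$(i)$, the estimator breaks down earlier whenever $A>1$.
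\end{remark}

\section{Concluding remarks}\label{S7}
In the models studied here, efficiency and breakdown are governed by different ingredients of the LNRE likelihood. The first-order law at the model depends on the tuning only through $\alpha$. The breakdown point depends also on $\beta$ and on the packing constant of the kernel. Among $\alpha>\beta$ with $1/2\le\beta<1$, these two criteria together favour $\alpha=1$ and a positive definite kernel.

Several cases remain open. Theorem~\ref{bd} gives only an upper bound when $\alpha<1$, and its two bounds differ when $(1-\beta)\kappa\eta_*>\beta$. In those ranges, outliers placed among the clean observations may matter. Section~\ref{S4} does not cover models with parameter-dependent support, such as Student's $r$, although Section~\ref{S6} does. Data-driven bandwidths are not treated.

\begin{thebibliography}{99}\small
\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
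\bibitem{Beran} R. Beran (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5, 445--463.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{CE} H. Cohn and N. Elkies (2003). New upper bounds on sphere packings I. \emph{Ann. of Math.} 157, 689--714.
\bibitem{CKMRV} H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska (2017). The sphere packing problem in dimension 24. \emph{Ann. of Math.} 185, 1017--1033.
\bibitem{CS} J. H. Conway and N. J. A. Sloane (1999). \emph{Sphere Packings, Lattices and Groups}, 3rd ed. Springer.
\bibitem{DP} B. Delyon and F. Portier (2016). Integral approximation by kernel smoothing. \emph{Bernoulli} 22, 2177--2208.
\bibitem{Dev} L. Devroye (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.} 11, 896--904.
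\bibitem{DK} L. Devroye and A. Krzy\.zak (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference} 23, 71--82.
\bibitem{GP} D. J. Gates and O. Penrose (1970). The van der Waals limit for classical systems III. \emph{Comm. Math. Phys.} 17, 194--209.
\bibitem{GK} A. Gayen and M. A. Kumar (2022). Generalized Fisher-Darmois-Koopman-Pitman theorem and Rao-Blackwell type estimators for power-law distributions. arXiv:2205.00530.
\bibitem{GB} A. Ghosh and A. Basu (2021). A scale-invariant generalization of the R\'enyi entropy, associated divergences and their optimizations under Tsallis' nonextensive framework. \emph{IEEE Trans. Inform. Theory} 67, 2141--2161.
\bibitem{GMR} C. Gouri\'eroux, A. Monfort and E. Renault (1993). Indirect inference. \emph{J. Appl. Econometrics} 8, S85--S118.
\bibitem{Hales} T. C. Hales (2005). A proof of the Kepler conjecture. \emph{Ann. of Math.} 162, 1065--1185.
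\bibitem{Joe} H. Joe (1989). Estimation of entropy and other functionals of a multivariate density. \emph{Ann. Inst. Statist. Math.} 41, 683--697.
\bibitem{JHHB} M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88, 865--873.
\bibitem{KB} A. K. Kuchibhotla and A. Basu (2015). A general set up for minimum disparity estimation. \emph{Statist. Probab. Lett.} 96, 68--74.
\bibitem{LM} T. Leinster and M. W. Meckes (2016). Maximizing diversity in biology and beyond. \emph{Entropy} 18, 88.
\bibitem{MGB} A. Maji, A. Ghosh and A. Basu (2016). The logarithmic super divergence and asymptotic inference properties. \emph{AStA Adv. Stat. Anal.} 100, 99--131.
\bibitem{MS} T. S. Motzkin and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\bibitem{PB} C. Park and A. Basu (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. \emph{Bull. Inform. Cybernet.} 36, 19--33.
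\bibitem{PY} M. D. Penrose and J. E. Yukich (2013). Limit theory for point processes in manifolds. \emph{Ann. Appl. Probab.} 23, 2161--2211.
\bibitem{RBGB} S. Roy, S. Basu, A. Ghosh and A. Basu (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\bibitem{SGH} H. Singh, A. Ghosh and N. K. Hazra (2025). On generalized likelihood estimation based on the logarithmic norm relative entropy. arXiv:2510.13179.
\bibitem{TB} R. N. Tamura and D. D. Boos (1986). Minimum Hellinger distance estimation for multivariate location and covariance. \emph{J. Amer. Statist. Assoc.} 81, 223--229.
\bibitem{Via} M. Viazovska (2017). The sphere packing problem in dimension 8. \emph{Ann. of Math.} 185, 991--1015.
\end{thebibliography}
\end{document}
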